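# Boosting, Lasso and Nonnegative Garrote: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann and Yu showed that in an orthonormal linear model, $L_2$Boosting reproduces the Lasso and MS-$L_2$Boosting reproduces the nonnegative garrote. The thresholds carry a relative error of at most $\nu/(1-\nu)$, where $\nu$ is the step-size. We derive both theorems from one observation: a number which is multiplied by $1-\nu$ for as long as it exceeds $t$ either never moves or ends between $(1-\nu)t$ and $t$. The argument needs no approximation step, and it improves the bound to the optimal value $\nu/(2-\nu)$. We treat the algorithms analysed in the original proofs. The original algorithm displays differ from these in some details, and we show by examples that the theorems fail under a literal reading of the displays.

## 1 Introduction

Boosting began as a method for classification (Freund and Schapire, 1996) and reached regression through its interpretation as gradient descent (Friedman, 2001). Under squared error loss it becomes $L_2$Boosting, which repeatedly adds a fraction $\nu$ of a fit to the current residuals (cf. Bühlmann and Yu, 2003). When each fit uses a single predictor, the coefficients often resemble those of the Lasso (Tibshirani, 1996). Efron et al. (2004) explained this resemblance for the related forward stagewise linear regression (FSLR) with infinitesimal steps.

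Bühlmann and Yu (2005) obtained two equivalences for a fixed step-size and an orthonormal design; see also their journal paper (Bühlmann and Yu, 2006). Suitably stopped $L_2$Boosting is soft-thresholding, that is, the Lasso. MS-$L_2$Boosting, which selects variables and stops by a penalized criterion, is the nonnegative garrote of Breiman (1995). Later, Bühlmann and Hothorn (2010) gave an analogous result for Twin Boosting and the adaptive Lasso, and Zhang and Tibshirani (2024) related adaptive forward stepwise regression to soft-thresholding. Ehrlinger and Ishwaran (2012) described the $L_2$Boosting path recursively for general designs. For the two equivalences themselves, we know of no earlier proof simpler than that of Bühlmann and Yu.

Their proof diagonalizes the boosting operator and argues that successive decrements of the residual sum of squares are monotone. This converts an iteration number into a numerical tolerance, and the tolerance into inequalities for the number of times each variable is selected. The inequalities are solved approximately, the tolerance is calibrated to the desired threshold, and the error is bounded afterwards. For the garrote, the inequalities are derived and solved a second time.

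Our aim is to replace everything after the diagonalization by one short lemma which serves both theorems. We stop when all coordinates of the residual, suitably weighted, are at or below a fixed level. For a selected variable, the remaining weighted residual *is* its threshold, so there is nothing to solve or approximate. Sections 2 and 3 state the results, section 4 gives examples, and section 6 contains the complete proofs.

Several ingredients are not ours. The diagonalization and the one-step change of the penalized criterion are in Bühlmann and Yu (2005), whose inequalities (20) and (27) also compare consecutive steps of one coordinate. Measuring progress by the largest residual correlation is central to Efron et al. (2004) and Freund et al. (2017). Describing a greedy method for a separable objective through a cut-off is classical in marginal allocation (Fox, 1966). Our contribution is the shorter common argument, together with the sharp constant. Below, BY stands for Bühlmann and Yu (2005), and all comments on formulas and definitions refer to that version.

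## 2 $L_2$Boosting in the orthonormal linear model

Consider

$$\mathbf Y=\mathbf X\beta+\varepsilon,\qquad \mathbf X^T\mathbf X=I_p, \tag{1}$$

where the $n\times p$ matrix $\mathbf X$ has columns $\mathbf x^{(1)},\dots,\mathbf x^{(p)}$. BY take $p=n$, but any $p\le n$ will do. Our statements hold for every $\mathbf Y\in\mathbb R^n$, so nothing is assumed about $\varepsilon$. Write

$$Z=\mathbf X^T\mathbf Y,\qquad \mathcal H_j=\mathbf x^{(j)}(\mathbf x^{(j)})^T.$$

For $a\in\{1,2\}$ and $\lambda\ge0$, define the threshold function

$$\eta_a(z,\lambda)=\Big(1-\frac{\lambda}{|z|^a}\Big)^+z\quad(z\ne0),\qquad \eta_a(0,\lambda)=0. \tag{2}$$

The soft-threshold estimator has coefficients $\eta_1(Z_j,\lambda)$, and the nonnegative garrote has coefficients $\eta_2(Z_j,\lambda)$. These are formulas (7) and (15) of BY.

### 2.1 Componentwise linear least squares

Fix a step-size $0<\nu\le1$. Throughout, ties between variables may be broken in any way.

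**$L_2$Boosting**

*Step 1 (start).* Put $m=0$, $\hat\beta^{(0)}=0$ and $\mathcal B_0=0$.

*Step 2 (selection).* With $\mathbf U=\mathbf Y-\mathbf X\hat\beta^{(m)}$, choose $j$ to minimize $\|\mathbf U-\mathcal H_j\mathbf U\|^2$.

*Step 3 (update).* Obtain $\hat\beta^{(m+1)}$ by adding $\nu(\mathbf x^{(j)})^T\mathbf U$ to the $j$th coefficient, and put

$$\mathcal B_{m+1}=\mathcal B_m+\nu\mathcal H_j(I-\mathcal B_m). \tag{3}$$

Replace $m$ by $m+1$ and return to Step 2.

The matrix $\mathcal B_m$ is the boosting operator. It satisfies $\mathcal B_m\mathbf Y=\mathbf X\hat\beta^{(m)}$.

### 2.2 Equivalence to soft-thresholding

**Theorem 1.** *In model (1), let $\lambda>0$. There is an iteration $m\ge0$ at which $L_2$Boosting satisfies*

$$\hat\beta^{(m)}_j=\eta_1\big(Z_j,\lambda(1+e_j)\big)\quad(j=1,\dots,p),\qquad \max_j|e_j|\le\frac{\nu}{2-\nu}.$$

The proof is in section 6. Since $\lambda$ is arbitrary, it may be any positive threshold $\lambda_n=a_n\sigma_\varepsilon$. As $\nu/(2-\nu)<\nu/(1-\nu)$, Theorem 1 of BY follows.

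The same reasoning applies to FSLR, which selects as in Step 2 but adds $\nu\,\mathrm{sign}((\mathbf x^{(j)})^T\mathbf U)$ to the $j$th coefficient. For each $\lambda>0$ there is an $m\ge0$ with

$$\hat\beta^{(m)}_{FSLR,j}=\eta_1(Z_j,\lambda+e_j),\qquad 0\le e_j\le\nu\quad(j=1,\dots,p). \tag{4}$$

This gives formula (8) of BY, with $\nu$ in place of $3\nu/2$.

## 3 Boosting a model selection criterion

### 3.1 MS-$L_2$Boosting

For $\gamma>0$, the final prediction error criterion of an operator $\mathcal B$ is

$$T(\mathcal B)=\|\mathbf Y-\mathcal B\mathbf Y\|^2+\gamma\,\mathrm{trace}(\mathcal B). \tag{5}$$

MS-$L_2$Boosting keeps Steps 1 and 3 and uses $T$ for both selection and stopping.

*Step 2′ (selection).* Choose $j$ to minimize $T(\mathcal B_{m+1})$, with $\mathcal B_{m+1}$ as in (3).

*Step 4 (stopping).* Report $\hat\beta^{(\hat m)}$, where $\hat m$ is the smallest minimizer of $T(\mathcal B_m)$ over $m\ge0$.

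### 3.2 Equivalence to the nonnegative garrote

**Theorem 2.** *In model (1), let $\gamma>0$. The stopping iteration $\hat m$ of MS-$L_2$Boosting exists, and*

$$\hat\beta^{(\hat m)}_j=\eta_2\Big(Z_j,\frac\gamma2(1+e_j)\Big)\quad(j=1,\dots,p),\qquad \max_j|e_j|\le\frac{\nu}{2-\nu}.$$

The proof is again in section 6. Taking $\gamma=\gamma_n$ gives Theorem 2 of BY with a smaller error bound. BY minimize over a large finite number $M$ of iterations, and every $M\ge\hat m$ gives the same estimate.

## 4 Examples

### 4.1 Sharpness of the error bound

Let $a=1$ for Theorem 1, and let $a=2$, $\lambda=\gamma/2$ for Theorem 2. Take $n=p=1$ and $|Z_1|^a=t$, where $t=2\lambda/(2-\nu)$. The $m$th iterate is $(1-(1-\nu)^m)Z_1$. If it equals $\eta_a(Z_1,\lambda')$, then $\lambda'\ge t$ when $m=0$, and $\lambda'=(1-\nu)^mt\le(1-\nu)t$ when $m\ge1$. In either case $|\lambda'/\lambda-1|\ge\nu/(2-\nu)$. Thus neither bound can be improved.

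### 4.2 Conventions in the algorithms

Our definitions agree with the proofs in section 6 of BY. They differ from the displayed algorithms and statements there in three respects, each of which is needed for the results to hold.

*The first step is shrunken.* The displays of BY begin with an unshrunken fit, whereas their formulas (4) and (9) and their proofs use $\nu$ in every step. For $n=p=1$ and $Z_1\ne0$, an unshrunken first step fixes the coefficient at $Z_1$ forever. This forces $e_1=-1$ for every $\nu$.

*The empty fit is allowed, and the parameters are positive.* For $n=p=1$ and $0<|Z_1|^a<\lambda/2$, every iterate with $m\ge1$ is nonzero, which forces $e_1<-1/2$. So $m=0$ must be admitted. For $\lambda=0$ or $\gamma=0$ the target is $Z_1$ itself, which no finite iteration reaches if $\nu<1$.

*Candidates are scored by the step actually taken.* The proof of Theorem 2 in BY minimizes $T(\mathcal B_{m+1})$, as in Step 2′. Their displayed selector instead scores $j$ by the full step $T(\mathcal B_m+\mathcal H_j(I-\mathcal B_m))$ and then takes a step of size $\nu$. For that variant the equivalence is false. Take

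$$\mathbf X=I_2,\qquad \mathbf Y=(2,\sqrt{3/2})^T,\qquad \gamma=2.$$

While the second variable is unselected, $\mathcal B_m=\mathrm{diag}(c,0)$ for some $c$, and the two full-step scores are

$$T(\mathrm{diag}(1,0))=\frac72,\qquad T(\mathrm{diag}(c,1))=4\Big(c-\frac34\Big)^2+\frac{15}4>\frac72.$$

Hence the second variable is never selected, whatever the value of $\nu$. But $\eta_2(Z_2,1+e_2)=0$ requires $e_2\ge1/2$, which exceeds $\nu/(1-\nu)$ for all $\nu<1/3$.

## 5 Conclusions

In an orthonormal design, both methods shrink the unfitted fraction $r_j$ of each coefficient geometrically until $r_j|Z_j|^a$ is at or below a common level. The exponent is $a=1$ for $L_2$Boosting, which gives the Lasso. The trace penalty changes it to $a=2$, which gives the garrote. The error in the threshold comes only from the length of one step, and the order in which the coordinates reach the level plays no role.

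## 6 Proofs

Whatever variables are selected, the boosting operator and the coefficients have the form

$$\mathcal B_m=\sum_{j=1}^p(1-r_j)\mathcal H_j,\qquad \hat\beta^{(m)}_j=(1-r_j)Z_j, \tag{6}$$

where *each $r_j$ starts at 1 and is multiplied by $1-\nu$ whenever $j$ is selected*. This follows by induction: $\mathcal H_j\mathcal H_k=\delta_{jk}\mathcal H_j$, so the update (3) adds $\nu r_j\mathcal H_j$. The coefficients are then read off from $\hat\beta^{(m)}=\mathbf X^T\mathcal B_m\mathbf Y$.

**Lemma 1.** *Let $a\in\{1,2\}$, $\lambda>0$ and $t=2\lambda/(2-\nu)$. Call an index $j$ open if $r_j|Z_j|^a>t$. Suppose that an open index is selected whenever there is one. Then there is a first iteration $m^*\ge0$ with no open index, and*

$$\hat\beta_j^{(m^*)}=\eta_a\big(Z_j,\lambda(1+e_j)\big),\qquad |e_j|\le\frac\nu{2-\nu}\quad(j=1,\dots,p).$$

**Proof.** Each selection of $j$ multiplies $r_j|Z_j|^a$ by $1-\nu$, so $j$ can be selected only finitely often while open. Thus $m^*$ exists. Consider an index $j$ at that iteration.

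If $j$ was never selected, then $|Z_j|^a\le t$, and its coefficient is $0=\eta_a(Z_j,t)$.

Otherwise put $\lambda_j=r_j|Z_j|^a$. The index was open just before its last selection and is not open now, so $Z_j\neq0$ and $(1-\nu)t\le\lambda_j\le t$. By (2), its coefficient $(1-r_j)Z_j$ equals $\eta_a(Z_j,\lambda_j)$.

In both cases the threshold lies in $[(1-\nu)t,\,t]$, whose endpoints are $\lambda\big(1\mp\frac{\nu}{2-\nu}\big)$. $\square$

**Proof of Theorem 1.** By (6), $(\mathbf x^{(j)})^T\mathbf U=r_jZ_j$, so $\|\mathbf U-\mathcal H_j\mathbf U\|^2=\|\mathbf U\|^2-(r_jZ_j)^2$. Step 2 therefore maximizes $r_j|Z_j|$, and Lemma 1 applies with $a=1$. $\square$

**Proof of Theorem 2.** Take $a=2$ and $\lambda=\gamma/2$, so that $t=\gamma/(2-\nu)$. By (6) and orthonormality,

$$T(\mathcal B_m)=\|\mathbf Y-\mathbf XZ\|^2+\sum_{j=1}^p\big(r_j^2Z_j^2+\gamma(1-r_j)\big).$$

Selecting $j$ replaces $r_j$ by $(1-\nu)r_j$, which gives

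$$T(\mathcal B_m)-T(\mathcal B_{m+1})=\nu(2-\nu)\,r_j\,\big(r_jZ_j^2-t\big).$$

This is positive exactly when $j$ is open. Hence Step 2′ selects an open index whenever there is one, Lemma 1 applies, and $T$ strictly decreases up to iteration $m^*$. The $r_j$ never increase, so no index is open after $m^*$, and $T$ never decreases again. Therefore $\hat m=m^*$. $\square$

**Proof of formula (4).** Now call $j$ open if $|Z_j-\hat\beta_j|>\lambda+\nu$. FSLR selects an index maximizing $|Z_j-\hat\beta_j|$, hence an open one whenever there is one. Such a step lowers $|Z_j-\hat\beta_j|$ by exactly $\nu$ and preserves the sign of $Z_j-\hat\beta_j$. So there is a first iteration with no open index. At that iteration, an index never selected has $\hat\beta_j=0=\eta_1(Z_j,\lambda+\nu)$. Any other index has $\lambda_j=|Z_j-\hat\beta_j|\in(\lambda,\lambda+\nu]$ and $\lambda_j<|Z_j|$, so $\hat\beta_j=Z_j-\mathrm{sign}(Z_j)\lambda_j=\eta_1(Z_j,\lambda_j)$. $\square$
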